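# Random shift tests on an incomplete grid: the power loss is of order $\log(1/p)/\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of independence of two random fields observed on part of a cubic grid of $n$ pixels. Each pixel is observed independently with probability $p$. As is usual for random shift methods, one field is held fixed and the other is only assumed to be stationary. The level must hold in finite samples, conditionally on the set of observed pixels.

We determine what this requirement costs against local correlation alternatives between two Gaussian white noises. If $n^{-1+\varepsilon}\le p\le 1-n^{-\kappa}$, where $\varepsilon>0$ is fixed and $\kappa>0$ is small, the best valid test falls short of the Neyman–Pearson test by an amount of exact order $\log(1/p)/\log n$. In this range the loss therefore vanishes if and only if $p=n^{-o(1)}$. If a fixed positive fraction of pixels is missing, it is of order $1/\log n$, whereas on a complete grid it is polynomially small.

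The upper bound is attained by a new, computationally expensive, correction of the random shift test. The lower bound applies to all tests.

**Keywords:** Finite-sample validity, Independence, Missing pixels, Power loss, Random field, Random shift

## 1. Introduction

This paper concerns testing the independence of two random fields $\Phi$ and $\Psi$ from one realization, when neither field is known on the whole window. The random shift approach (Lotwick and Silverman, 1982) holds $\Phi$ fixed and compares a test statistic with its values after translations of $\Psi$. Its appeal is that stationarity of $\Psi$ replaces a model for the autocorrelation.

With the torus correction the approach can be liberal (Fortin and Payette, 2002). Mrkvička et al. (2021) traced this to a failure of exchangeability and proposed the variance correction. Wi et al. (2026) proved its asymptotic exactness under mixing conditions. For completely observed time series, Harris (2020) and Yuan and Shou (2024) gave shift tests whose level holds in finite samples under stationarity alone. Yao and Zhou (2026) studied the consistency of such tests.

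A shifted statistic needs the values of $\Psi$ at the shifted sites. Mrkvička et al. (2021) therefore assume that $\Psi$ is available on a full pixel grid, and suggest kriging otherwise. Interpolation brings back a model, as does the variogram matching of Viladomat et al. (2014). One can instead keep only the sites that remain observed under all the shifts in use. If half of the pixels are missing and twenty positions are compared, this leaves about two observed sites in a million.

We ask how much power is left when validity is required on the pixels that were actually observed. For a random mask with sampling fraction $p$ and Gaussian white noise alternatives, we show that the smallest possible loss has order $\log(1/p)/\log n$, in the range of $p$ stated in Theorem 1.

The rate has a simple interpretation. A configuration of $k$ pixels recurs in the mask about $np^k$ times. The data therefore carry information on only about $\log n/\log(1/p)$ moments of the null distribution of a linear statistic. A test calibrated by $k$ moments loses power of order $1/k$.

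Neither bound follows directly from this count. An arbitrary stationary field obeys no useful law of large numbers on a given window, so estimated moments cannot simply be trusted. In the other direction, a least favourable field must distort the statistic at all $n$ overlapping positions of the mask at once, and no position may reveal the distortion at the others.

Impossibility results for autocorrelation robust tests are known in regression (Preinerstorfer and Pötscher, 2016), and Müller and Watson (2022) give efficiency bounds over restricted classes of spatial covariances. Those results concern unknown covariances, whereas the obstruction here lies in moments of high order.

Several of our tools are borrowed. Polynomial majorants and band-limited smoothing come from work on bounded independence (Diakonikolas et al., 2010a,b). The product that controls heavy tails follows Catoni (2012). Hiding a moment-matched perturbation along one direction is a device used by Diakonikolas et al. (2017), and we combine it with Lindeberg's replacement argument.

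Section 2 states the main theorem, describes the new test and proves the upper bound. Section 3 proves the lower bound. Section 4 discusses the scope of the result, and the Appendix collects properties of the random mask.

## 2. Description of methods

### 2.1. Valid tests and power loss

Let $W=\{1,\dots,L\}^d$ and $n=L^d$. The real-valued fields $\Phi,\Psi$ on $\mathbb Z^d$ are observed on a mask $A\subset W$ with $N=|A|$ pixels. A test is a measurable function $\psi(x,y)\in[0,1]$ of $x=\Phi|_A$ and $y=\Psi|_A$, giving the probability of rejection.

Fix $\alpha\in(0,1)$. We call $\psi$ *valid for $A$* if
$$
\mathbb E\,\psi(x,\Psi|_A)\le\alpha\quad\text{for every }x\in\mathbb R^A\text{ and every strictly stationary }\Psi. \tag{1}
$$
Equivalently, the level is at most $\alpha$ whenever $\Psi$ is stationary and independent of an arbitrary $\Phi$.

Power is measured at the alternative
$$
\Psi=\Psi_0+hN^{-1/2}\Phi, \tag{2}
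$$
where $h>0$ is fixed and $\Phi,\Psi_0$ are independent standard Gaussian white noises.

Let $Z$ be standard normal, with distribution function $F$ and density $\varphi$, and put $z=F^{-1}(1-\alpha)$. If $\Psi$ were known to be white noise under the null hypothesis, the most powerful test would reject when $\langle x,y\rangle/\|x\|>z$. Its power is
$$
\beta^*(A)=\mathbb E F\big(h\|x\|/\sqrt N-z\big).
$$
The *power loss* $\Delta(A)$ is $\beta^*(A)$ minus the supremum of the power at (2) over all tests valid for $A$.

The mask contains each pixel independently with probability $p=p_n$, and $q=1-p$. The randomness of the mask only serves to describe a typical $A$: condition (1) is imposed for the realized mask.

**Theorem 1.** *Fix $d\ge1$, $\alpha\in(0,1)$, $h>0$ and $\varepsilon\in(0,1)$. There are $\kappa,c,C>0$ such that, if $n^{-1+\varepsilon}\le p\le1-n^{-\kappa}$, then with probability tending to one*
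$$
c\,\frac{\log(1/p)}{\log n}\le\Delta(A)\le C\,\frac{\log(1/p)}{\log n}.
$$

Theorem 1 follows from Theorems 2–4 below. Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $d,\alpha,h,\varepsilon$. We use three facts about Gaussian variables.

* **(G1)** A polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_r\le(r-1)^{k/2}\|Q\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5). For $k=2$ this gives $\mathbb P(|Q|>t\|Q\|_2)\le Ce^{-ct}$.
* **(G2)** If $S_1,\dots,S_M$ are jointly Gaussian, each standard, with covariance matrix at most $rI$, then $\mathbb E\prod_i f_i(S_i)\le\prod_i\|f_i(Z)\|_r$ for $f_i\ge0$ (Chen et al., 2015).
* **(G3)** A locally Lipschitz function $H$ of a standard Gaussian vector satisfies $\|H-\mathbb EH\|_r\le C\sqrt r\,\big\|\,\|\nabla H\|\,\big\|_r$ for $r\ge2$. If $H$ is $l$-Lipschitz, then $\mathbb P(H>\mathbb EH+t)\le e^{-ct^2/l^2}$ (Pisier, 1986).

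### 2.2. Random shift with moment correction

Let $V=\{0,\dots,\lfloor n^{1/(10d)}\rfloor-1\}^d$ be the set of shifts. Put $M=|V|\sim n^{1/10}$ and $m=\lceil n^{1/100}\rceil$. Let $k$ be the largest even integer such that
$$
k\le n^{1/1000},\qquad p^k\ge n^{-1/300}. \tag{3}
$$
If $k$ is smaller than a sufficiently large constant $k_0=k_0(\alpha)\ge2$, we use the trivial test $\psi\equiv\alpha$. Assume from now on that $k\ge k_0$.

#### 2.2.1. A smooth rejection rule

Let $\xi$ have density proportional to $(\sin(t/4)/t)^4$. This density is even, has finite variance and has exponential type one. Put $T=\sqrt k/6$ and
$$
\psi_0(s)=\mathbb P(s+\xi/T>z+C_0/k).
$$
The function $\psi_0$ is bounded by one and has exponential type $T$, so Bernstein's inequality gives $|\psi_0^{(j)}|\le T^j$. Hence the polynomial
$$
P(s)=\sum_{j<k}\psi_0^{(j)}(0)\frac{s^j}{j!}+\frac{(Ts)^k}{k!}
$$
satisfies $0\le P-\psi_0\le2(Ts)^k/k!$. Since $\mathbb EZ^{2k}\le k^k$, we get $\|(P-\psi_0)(Z)\|_2\le2(e/6)^k\le2^{1-k}$.

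A second-order Taylor expansion gives $\mathbb E\psi_0(Z+\mu)=F(\mu-z-C_0/k)+O(1/k)$, uniformly in $\mu$ and $C_0$. Choosing first $C_0$ and then $k_0$ large, we obtain
$$
\mathbb EP(Z)\le\alpha-\frac1k,\qquad \|P(Z)\|_2\le2,\qquad \mathbb E\psi_0(Z+\mu)\ge F(\mu-z)-\frac Ck. \tag{4}
$$

#### 2.2.2. Splitting the polynomial between shifted masks

Put $W^\circ=\{s:s-V\subset W\}$ and $A'=\{s\in A:s+V\subset W^\circ\}$. For $y\in\mathbb R^{\mathbb Z^d}$ and $v\in V$ define
$$
w=\frac{x1_{A'}}{\|x1_{A'}\|},\qquad w_v=w(\cdot-v),\qquad S_v=\langle y,w_v\rangle.
$$
The statistic $S_0$ is observed. The shifted statistics $S_v$ generally are not.

Call $A$ *covering* if, for every $D\subset V$ with $|D|=m$, there is a set $E_D$ with $|E_D|\le2^dmkM$ and the following property: every set of at most $k$ points of $W^\circ\setminus E_D$ lies in $A+u$ for some $u\in D$. For a covering mask, fix such sets $E_D$, depending only on $A$ and $D$.

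Expand $P=\sum_{j\le k}a_jH_j$ in the monic Hermite polynomials, so that $a_0=\mathbb EP(Z)$. Their generating function gives
$$
P(S_v)=\sum_{|\nu|\le k}a_{|\nu|}\frac{|\nu|!}{\nu!}\,w_v^\nu H_\nu(y),\qquad H_\nu(y)=\prod_sH_{\nu_s}(y_s), \tag{5}
$$
where $\nu$ runs over multi-indices on $W^\circ$.

Assign each $\nu\ne0$ whose support avoids $E_D$ to the first $u\in D$ for which this support lies in $A+u$. Let $Q^D_{v,u}(x,y)$ be the sum of the terms of (5) assigned to $u$. It depends on $y$ only through $y|_{A+u}$.

Now integrate the coordinates of $y$ in $E_D$ against independent standard normal laws. This removes exactly the terms of (5) whose support meets $E_D$. Thus, for every $y$,
$$
a_0+\sum_{u\in D}Q^D_{v,u}(x,y)=\mathbb E\,P\big(\langle y,w_v1_{E_D^c}\rangle+\|w_v1_{E_D}\|Z\big)=:P_v^D\ge0. \tag{6}
$$

#### 2.2.3. The test

Let $R(t)=1+t/\sqrt M+mt^2/M$, which is positive. We say that the data $(x,y|_A)$ *pass* if $A$ is covering, $x1_{A'}\ne0$,
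$$
\|w\|_\infty\le n^{-1/3},\qquad\max_{s\in A}|y_s|\le\log n, \tag{7}
$$
and
$$
\prod_{v\in V}R\Big(Q^D_{v,u}\big(x,y(\cdot-u)\big)\Big)\le n^m\quad\text{for all }D\subset V,\ |D|=m,\ u\in D. \tag{8}
$$
Condition (8) involves only $y|_A$. The *random shift test with moment correction* is
$$
\psi(x,y|_A)=\psi_0(S_0)\,1\{\text{the data pass}\}.
$$

**Theorem 2.** *For $n\ge n_0(d,\alpha)$ this test is valid for every mask $A\subset W$.*

*Proof.* We first show that all real $t_1,\dots,t_m$ satisfy
$$
\sum_u\log R(t_u)\ge M^{-1/2}\min\Big(\sum_ut_u,\,1\Big). \tag{9}
$$
If every $t_u\le\sqrt M$, this follows from $1+r+r^2\ge e^r$ for $r\le1$. Otherwise one factor $R(t_u)$ is at least $3$, and every factor is at least $1-1/(4m)$. The product is then at least $9/4\ge e^{1/\sqrt M}$.

Fix arbitrary $x$ and $y\in\mathbb R^{\mathbb Z^d}$. We prove that
$$
\frac1M\sum_{v\in V}\psi\big(x,y(\cdot+v)|_A\big)\le\alpha. \tag{10}
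$$
Taking expectations then gives (1), by stationarity.

If fewer than $m$ of the shifted data sets pass, the left side of (10) is at most $m/M\le\alpha$. Otherwise let $D$ consist of $m$ shifts that pass. For $u\in D$, condition (8) applied to the data $y(\cdot+u)|_A$ gives $\sum_v\log R(Q^D_{v,u}(x,y))\le m\log n$. Summing over $u$ and using (6) and (9), we find
$$
\frac1M\sum_v\min(P_v^D,1)\le a_0+\frac1M\sum_v\min(P_v^D-a_0,1)\le a_0+\frac{m^2\log n}{\sqrt M}.
$$

Suppose that the data shifted by $v$ pass. Since $P\ge\psi_0$ and $|\psi_0'|\le T$, (6) and (7) give
$$
P_v^D\ge\psi_0(S_v)-2T|E_D|\,n^{-1/3}\log n\ge\psi_0(S_v)-n^{-1/5}.
$$
If they do not pass, the corresponding term of (10) is zero, while $P_v^D\ge0$. The left side of (10) is therefore at most
$$
a_0+m^2M^{-1/2}\log n+n^{-1/5}\le a_0+1/k\le\alpha.\qquad\square
$$

**Remark 1.** The proof never asserts that a moment estimator is accurate for a general stationary field. If only a few positions of the mask pass, the test rarely rejects. If $m$ positions pass, then together they control the average of $\psi$ over all of $V$.

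### 2.3. Power of the test

**Theorem 3.** *Let $np\to\infty$, where $p=1$ is allowed, and put $\kappa_0=\min\{1/1000,1/(4d)\}$. With probability tending to one, the power of the test at (2) is at least*
$$
\beta^*(A)-C\Big(\frac{\log(1/p)}{\log n}+n^{-\kappa_0}\Big).
$$

*Proof.* By (3), $1/(k+2)\le300\log(1/p)/\log n+n^{-1/1000}$. The claim is thus trivial if $k<k_0$.

Otherwise $p\ge n^{-1/600}$. With probability tending to one, $A$ is covering (Lemma A.1), $N'=|A'|\ge n^{0.99}$, and $|A\setminus A'|\le Nn^{-1/(2d)}$. The last bound follows from Markov's inequality. Fix such a mask.

Suppose first that $x$ and $y$ are independent white noises. Fix $D$ and $u$, and put $P^+=\sum_{j=1}^k|a_j|H_j$. Then $\mathbb EP^+(Z)=0$ and $\|P^+(Z)\|_2\le2$. We claim that
$$
\mathbb E\prod_{v\in V}R(Q^D_{v,u})\le\mathbb E\prod_{v\in V}R(P^+(S_v)). \tag{11}
$$
Expand both sides by (5). Every monomial in $w$ has nonnegative expectation, by sign symmetry. So does every product of Hermite polynomials in $y$, since a product of Hermite polynomials is a nonnegative combination of Hermite polynomials. The coefficients of $R$ are positive, and the assignment of multi-indices does not depend on $x$ or $y$. Hence replacing $a_j$ by $|a_j|$ and restoring the omitted multi-indices can only increase the expectation. This proves (11).

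Given $x$, the $S_v$ are standard Gaussian with correlations $\langle w_v,w_{v'}\rangle$. By (G1), all correlations with $v\ne v'$ are at most $2N'^{-1/4}$ in absolute value, except on a set of $x$ of probability at most $CM^2e^{-cN'^{1/4}}$. On this exceptional set, Hölder's inequality and (G1) bound the conditional expectation of the right side of (11) by $(C(2M)^k)^M$. Its contribution is $o(1)$, because $kM\log M=o(N'^{1/4})$.

For the remaining $x$, apply (G2) with $r=1+\eta$, where $\eta=2MN'^{-1/4}$. Put $R_0=R(P^+(Z))$. We have $1\le\|R_0\|_1\le1+4m/M$, and (G1) gives $\|R_0\|_{1+1/k}\le2$. Interpolation between these two norms yields
$$
\|R_0\|_{1+\eta}\le(1+4m/M)\,2^{2k\eta}.
$$
Since $Mk\eta\to0$, both sides of (11) are at most $3e^{4m}$.

There are at most $mM^m$ pairs $(D,u)$. By Markov's inequality, (8) fails with probability at most $3mM^me^{4m}n^{-m}\le1/n$. Condition (7) also fails with probability at most $1/n$.

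The likelihood ratio of (2) with respect to independent white noises has second moment $(1-2h^2/N)^{-N/2}\le C$. By the Cauchy–Schwarz inequality, the data pass under (2) with probability at least $1-Cn^{-1/2}$.

Under (2) and given $x$, $S_0$ is normal with variance one and mean $h\|x1_{A'}\|/\sqrt N$. The expected distance of this mean from $h\|x\|/\sqrt N$ is at most $hn^{-1/(4d)}$. The last inequality in (4) completes the proof. $\square$

## 3. Limits of all valid tests

Put $\gamma=\frac12\min(\varepsilon,\frac12)$ and $\kappa_1=\gamma/100$.

**Theorem 4.** *If $n^{-1+\varepsilon}\le p\le1-n^{-\kappa_1}$, then $\Delta(A)\ge c\log(1/p)/\log n$ with probability tending to one.*

Together with Theorems 2 and 3, this proves Theorem 1 with $\kappa=\min(\kappa_1,\kappa_0/2)$.

In this section we identify $W$ with the torus $(\mathbb Z/L\mathbb Z)^d$. A translation invariant field on the torus extends periodically to a stationary field on $\mathbb Z^d$, so it is allowed in (1).

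We now write $w=x/\|x\|$, extended by zero outside $A$, and $w_v=w(\cdot-v)$ on the torus. Let $\hat w$ be the discrete Fourier transform, normalized so that $|\hat w|^2$ has average one. Define the real vector $b$ by $\hat b=\hat w/|\hat w|$, with $\hat b=1$ where $\hat w=0$. Its translates $b_v$ form an orthonormal basis of $\mathbb R^W$.

Put $\bar p=\max(p,n^{-\kappa_1})$. For $v\ne0$ and $u\ne v$, let
$$
q_v=\|w_v1_{A^c}\|^2,\qquad r_{vu}=\langle w_v1_{A^c},w_u\rangle.
$$
By Lemma A.2, with probability tending to one the mask is such that a set of $x$ of Gaussian measure at least $1/2$ has the following properties.

* **(D1)** $N/2\le\|x\|^2\le2N$, $\ \|\hat w\|_\infty\le\log n$ and $\langle b,w\rangle\ge1/7$.
* **(D2)** $q_v\ge q/2$ and $1-q_v\le2\sqrt{\bar p}$ for all $v\ne0$.
* **(D3)** All $|r_{vu}|$ and all $|\langle w_v,w_u\rangle|$ with $u\ne v$ are at most $n^{-\gamma}$.
* **(D4)** $\sum_{u\ne v}r_{vu}^2\|b_u1_A\|^2\le Cq\sqrt{\bar p}$ for all $v\ne0$.

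Fix such $A$ and $x$ and a valid test, and write $\psi(y)$ for $\psi(x,y|_A)$.

### 3.1. A stationary field with a hidden oscillation

Redefine $k$, and define $\omega$, by
$$
k=\Big\lceil\frac{12\log n}{\log(e/\bar p)}\Big\rceil,\qquad\omega^2=\frac{C_1k}{q}.
$$
The constant $C_1\ge\pi^2$ will be chosen large. The constants in (13), (14) and (18) below do not depend on it. For large $n$ we have $6/\kappa_1\le k\le13\log n$. Since $(1-t)\log(e/t)\ge\log(1/t)$ on $(0,1]$,
$$
\omega^{-2}\ge c\,\frac{\log(1/\bar p)}{\log n}\ge c\kappa_1\frac{\log(1/p)}{\log n}. \tag{12}
$$

*The oscillation.* Let $B$ be a sum of $k$ independent variables, each uniform on $\{-\frac12,\frac12\}$. Put $\tilde\varphi(s)=\pi^{-1/2}e^{-s^2}$ and, for a phase $\theta\in\mathbb R$,
$$
g(s)=\frac{\mathbb E\,\tilde\varphi(s-\pi B/\omega)}{\varphi(s)},\qquad f(s)=g(s)\cos(\omega s+\theta).
$$
We have $s^2/2-(s-t)^2\le t^2$ for real $s,t$. Also $\mathbb Ee^{(\pi B/\omega)^2}\le\sqrt2$, because $\pi B/\omega$ is sub-Gaussian with variance parameter at most $1/4$. Hence the entire function $g$ is bounded by an absolute constant on $|\operatorname{Im}s|\le2$. It follows that
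$$
|f^{(j)}(s)|\le C\omega^j\qquad(|\operatorname{Im}s|\le1/\omega,\ j=0,1,2). \tag{13}
$$
Moreover $|(g\varphi)'|\le1$ on $\mathbb R$, and $(g\varphi)(z)\ge c$ by Chebyshev's inequality.

Let $\mathsf D\Lambda(s)=\Lambda(s+\frac\pi{2\omega})-\Lambda(s-\frac\pi{2\omega})$. For $\Lambda$ of at most polynomial growth, a change of variables gives
$$
\int e^{i\omega s}g(s)\Lambda(s)\varphi(s)\,ds=(i/2)^k\int e^{i\omega s}\tilde\varphi(s)\,\mathsf D^k\Lambda(s)\,ds. \tag{$*$}
$$
In particular $f$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree below $k$. By integration by parts, $f'$ is orthogonal to those of degree below $k-1$.

*A transport map.* Put $\chi(t)=2te^{-t^2}/\varphi(t)$. Then $|\chi|\le4$ and $\mathbb E\chi(Z)=0$. Define $\Theta(\sigma,t)$ by
$$
F(\Theta)-\sigma e^{-\Theta^2}=F(t).
$$
For small real $\sigma$, the variable $\Theta(\sigma,Z)$ has density $(1+\sigma\chi)\varphi$ and mean $\sqrt\pi\,\sigma$.

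We also need complex $\sigma$. On the circle $|\Theta-t|=c/(1+|t|)$ with $c$ small,
$$
|F(\Theta)-F(t)-\varphi(t)(\Theta-t)|\le\tfrac13\varphi(t)|\Theta-t|.
$$
The same bound holds for $|\sigma e^{-\Theta^2}|$ if $|\sigma|\le\sigma_0$, where $\sigma_0>0$ is absolute. By Rouché's theorem there is exactly one solution inside the circle, and it is analytic in $\sigma$. Cauchy's estimate bounds $\partial_\sigma\Theta$ and $\partial_\sigma^2\Theta$ for $|\sigma|\le\sigma_0/2$, uniformly in real $t$. For real $\sigma$,
$$
\partial_\sigma\Theta=\frac{\sqrt{2\pi}\,e^{-\Theta^2/2}}{1+\sigma\chi(\Theta)},\qquad\partial_t\Theta=\frac{\varphi(t)}{\varphi(\Theta)(1+\sigma\chi(\Theta))},
$$
so $\partial_t\partial_\sigma\Theta$ is bounded too.

Take $C_1$ so large that $|f|/\omega\le\sigma_0/2$ on the strip in (13). Then $X(s,t)=\partial_s\Theta(f(s)/\omega,t)$ satisfies
$$
|X|\le C,\quad|\partial_sX|\le C\omega\ \text{ on the strip};\qquad|\partial_tX|\le C,\quad\mathbb EX(s,Z)=\frac{\sqrt\pi f'(s)}\omega\ \text{ for real }s. \tag{14}
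$$

*The field.* Let $\zeta,G,U$ be independent white noises on the torus, and now put $S_v=\langle\zeta,w_v\rangle$. For $J\subset W$ define
$$
\eta_v=\begin{cases}\Theta(f(S_v)/\omega,U_v),&v\in J,\\U_v,&v\notin J,\end{cases}\qquad Y^J=\rho\,\zeta+\frac1{\sqrt2\,\omega}\Big(G+\sum_v\eta_vb_v\Big),
$$
where $\rho=(1-\omega^{-2})^{1/2}$.

The field $Y^\emptyset$ is white noise, and $Y^W$ is translation invariant. Given $\zeta$, the $\eta_v$ are independent, and for $v\in J$ the density of $\eta_v$ is $(1+f(S_v)\chi/\omega)\varphi$. Consequently, for $v\notin J$,
$$
\mathbb E\psi(Y^{J\cup\{v\}})-\mathbb E\psi(Y^J)=\omega^{-1}\,\mathbb E\big[f(S_v)\chi(U_v)\psi(Y^J)\big]. \tag{15}
$$

### 3.2. The shifted oscillations are invisible

**Lemma 1.** *If $C_1$ is large enough, the expectation on the right side of (15) is $O(n^{-3})$, uniformly in $\theta$, $\psi$, $v\ne0$ and $J\not\ni v$.*

*Proof.* Write $\zeta=\zeta^\perp+S_vw_v$, and let
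$$
\Lambda(s)=\mathbb E[\chi(U_v)\psi(Y^J)\mid S_v=s].
$$
Then $|\Lambda|\le4$. By $(*)$ it suffices to bound $2^{-k}\mathsf D^k\Lambda(s)$ for $|s|\le\log n$, since the rest of the integral is $o(n^{-3})$. This involves $\Lambda$ only on $[-2\log n,2\log n]$. We show that $\Lambda$ is, up to a negligible error, an analytic function of slow growth.

*Step 1: moving $S_v$ on unobserved pixels.* Put $e=w_v1_{A^c}/q_v$ and $e'=e-w_v$. Then $e$ vanishes on $A$ and $e'\perp w_v$. By (D2),
$$
\|e'\|^2=\frac{1-q_v}{q_v}\le4\lambda^2,\qquad\text{where }\lambda^2=\frac{\sqrt{\bar p}}q\in[n^{-\kappa_1/2},n^{\kappa_1}].
$$
Let $\Xi(s)\in\mathbb R^A$ be the restriction of $\sum_u\eta_ub_u$ to $A$, computed with $\zeta$ replaced by $\zeta^\perp+se$. Let $\bar\psi(y)=\mathbb E\psi(y+G/(\sqrt2\omega))$. Since $\zeta^\perp+sw_v=(\zeta^\perp-se')+se$, a Gaussian change of measure gives
$$
\Lambda(s)=\mathbb E\Big[\chi(U_v)\,\exp\big(-s\langle\zeta^\perp,e'\rangle-\tfrac12s^2\|e'\|^2\big)\;\bar\psi\Big(\rho\zeta^\perp|_A+\frac{\Xi(s)}{\sqrt2\,\omega}\Big)\Big]. \tag{16}
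$$
As a Gaussian convolution, $\bar\psi$ extends to an entire function on $\mathbb C^A$, with $|\bar\psi(y)|\le\exp(\omega^2\|\operatorname{Im}y\|^2)$.

*Step 2: the indirect effect on the observed pixels.* Put $t_u=\langle e,w_u\rangle=r_{vu}/q_v$ for $u\in J$. By (D1)–(D3),
$$
\|t\|_\infty\le2n^{-99\kappa_1},\qquad\|t\|\le\|\hat w\|_\infty\|e\|\le n^{\kappa_1}.
$$
Define
$$
\Gamma(\zeta,U)=\Big\|\sum_{u\in J}t_u\,X(\langle\zeta,w_u\rangle,U_u)\,b_u1_A\Big\|,
$$
so that $\|\Xi'(0)\|=\Gamma(\zeta^\perp,U)$.

By (14), (D2) and (D4), the diagonal terms of $\mathbb E\Gamma(\zeta,U)^2$ sum to at most $C\lambda^2$. For $u\ne u'$, we use (14), (D3) and the vanishing of the Hermite coefficients of $f'$ below degree $k-1$:
$$
|\mathbb EX(S_u,U_u)X(S_{u'},U_{u'})|=\pi\omega^{-2}|\mathbb Ef'(S_u)f'(S_{u'})|\le Cn^{-\gamma(k-1)}.
$$
As $\gamma(k-1)\ge500$, the off-diagonal terms are negligible. Hence $\mathbb E\Gamma(\zeta,U)\le C\lambda$.

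The $b_u$ are orthonormal, so $\Gamma$ is Lipschitz in $(\zeta,U)$ with constant at most $C\|t\|_\infty\,\omega\log n\le n^{-50\kappa_1}$. Also $\|\zeta-\zeta^\perp\|=|S_v|$. By (G3), the event $\mathcal G=\{\Gamma(\zeta^\perp,U)\le C\lambda\}$ satisfies
$$
\mathbb P(\mathcal G^c)\le\exp(-n^{10\kappa_1}). \tag{17}
$$

For complex $|s|\le n^{5\kappa_1}$ we have $|st_u|\le1/\omega$. Thus $\Xi$ is analytic on this disc, and
$$
\|\Xi'(s)-\Xi'(0)\|\le C\omega|s|\,\|t\|_\infty\|t\|\le\lambda.
$$
Since $\Xi$ is real on the real axis, on $\mathcal G$ we get $\|\operatorname{Im}\Xi(s)\|\le C\lambda|\operatorname{Im}s|$.

*Step 3: the finite difference.* Split (16) as $\Lambda=\Lambda_{\mathcal G}+\Lambda_{\mathcal G^c}$ according to whether $\mathcal G$ occurs. For real $|s|\le2\log n$, the Cauchy–Schwarz inequality and (17) give
$$
|\Lambda_{\mathcal G^c}(s)|\le4\,\mathbb P(\mathcal G^c)^{1/2}\exp(2s^2\lambda^2)\le n^{-3}.
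$$
The function $\Lambda_{\mathcal G}$ is analytic for $|s|<n^{5\kappa_1}$. The expected modulus of the exponential factor in (16) is $\exp(\frac12\|e'\|^2(\operatorname{Im}s)^2)$. Therefore, for some $C_2\ge1$,
$$
|\Lambda_{\mathcal G}(s)|\le4\exp\big(C_2\lambda^2(\operatorname{Im}s)^2\big). \tag{18}
$$
Apply Cauchy's estimate on circles of radius $(k/(C_2\lambda^2))^{1/2}\le n^{\kappa_1}$. It gives $|\Lambda_{\mathcal G}^{(k)}|\le4(8C_2\lambda^2k)^{k/2}$ on $[-2\log n,2\log n]$. Hence
$$
2^{-k}|\mathsf D^k\Lambda_{\mathcal G}|\le4\Big(\frac{2\pi^2C_2\lambda^2k}{\omega^2}\Big)^{k/2}=4\Big(\frac{2\pi^2C_2\sqrt{\bar p}}{C_1}\Big)^{k/2}.
$$
For $C_1\ge4\pi^2C_2$ this is at most $4(\bar p/4)^{k/4}\le4n^{-3}$, by the choice of $k$. $\square$

### 3.3. Proof of Theorem 4

Pass from $J=\emptyset$ to $J=W$ one element at a time, starting with $v=0$. Write $Y=Y^\emptyset$ and
$$
I(\psi)=\mathbb E\big[e^{i\omega S_0}g(S_0)\chi(U_0)\psi(Y)\big].
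$$
Validity gives $\mathbb E\psi(Y^W)\le\alpha$ for every phase $\theta$. By (15) and Lemma 1, the best choice of $\theta$ yields
$$
\alpha-\mathbb E\psi(Y)\ge\omega^{-1}|I(\psi)|-Cn^{-2}. \tag{19}
$$

We first evaluate $I$ at the Neyman–Pearson test $\psi^*(y)=1\{\langle y,w\rangle>z\}$. We have $\langle Y,w\rangle=\rho S_0+Z'/\omega$. Here $(U_0,Z')$ is a standard bivariate normal pair, independent of $S_0$, with correlation $\tau=\langle b,w\rangle/\sqrt2\ge1/10$.

Put $K(r)=\mathbb E[\chi(U_0)1\{Z'>-r\}]$. As $\mathbb E\chi(Z)=0$, we have $|K(r)|\le4F(-|r|)$. The substitution $r=\omega(\rho s-z)$ gives
$$
|I(\psi^*)|=\frac1{\rho\omega}\Big|\int e^{ir/\rho}(g\varphi)\Big(\frac{z+r/\omega}\rho\Big)K(r)\,dr\Big|=\frac{(g\varphi)(z)}\omega\Big|\int e^{ir}K(r)\,dr\Big|+O(\omega^{-2}),
$$
with an implied constant depending only on $\alpha$. Integration by parts shows that
$$
\Big|\int e^{ir}K(r)\,dr\Big|=\big|\mathbb E\chi(U_0)e^{-iZ'}\big|=\sqrt\pi\,\tau\,e^{-\tau^2/4-(1-\tau^2)/2}\ge c.
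$$
So $|I(\psi^*)|\ge c/\omega$ if $C_1$ is large.

Let $\delta=\mathbb E|\psi(Y)-\psi^*(Y)|$. Since $g$ and $\chi$ are bounded, (19) implies
$$
\alpha-\mathbb E\psi(Y)\ge\omega^{-1}(c/\omega-C\delta)-Cn^{-2}. \tag{20}
$$
The left side is also nonnegative, because white noise is stationary.

Given $x$, the likelihood ratio of (2) is $\mathcal L=\exp(\mu\langle Y,w\rangle-\mu^2/2)$, where $\mu=h\|x\|/\sqrt N\in[h/2,2h]$. Let $\mathcal L_0=\exp(\mu z-\mu^2/2)$. The conditional power loss equals
$$
\mathbb E\big[|\psi^*-\psi|\,|\mathcal L-\mathcal L_0|\big]+\mathcal L_0\big(\alpha-\mathbb E\psi(Y)\big). \tag{21}
$$
The variable $\mathcal L$ has a bounded density. The first term is therefore at least $t(\delta-Ct)$ for every $t>0$, and so at least $c\delta^2$.

If $\delta$ is below a small enough multiple of $1/\omega$, the second term of (21) is at least $c/\omega^2$ by (20). Otherwise the first term is. Thus the conditional loss is at least $c/\omega^2$ on a set of $x$ of probability at least $1/2$. For all other $x$ it is nonnegative, by the Neyman–Pearson lemma. Averaging over $x$ and using (12) proves the theorem. $\square$

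**Remark 2.** The bound can also be read as a statement about liberality. If a test has worst-case level $\alpha'\ge\alpha$ in (1), multiplying it by $\alpha/\alpha'$ makes it valid. Hence any test with power at least $\beta^*(A)-\Delta(A)/2$ has worst-case level at least $\alpha(1+\Delta(A)/2)$. This applies in particular to tests that fill in the missing pixels before shifting, whatever the interpolation method.

## 4. Discussion

For a typical random mask and the alternative (2), we have determined the order of the power that must be given up for validity under stationarity alone. On a complete grid the loss is polynomially small, by Theorem 3. With a fixed positive fraction of pixels missing, full asymptotic power is still attainable without interpolation, but the approach to it is only logarithmic. With $N$ of order $n^a$ for a fixed $a\in(0,1)$, a loss bounded away from zero remains.

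The result has several limitations.

* Power is studied only at Gaussian white noise alternatives. The validity in Theorem 2 needs no such assumption, but a powerful test for autocorrelated alternatives would require a different version of (8).
* The lower bound uses periodic null fields adapted to the mask and to the fixed values of $\Phi$. They belong to the conditional null hypothesis (1). We do not prove the lower bound when $\Phi$ must be stationary too, or when the level is only required on average over the mask. The upper bound holds for both weaker requirements.
* Condition (8) consists of superpolynomially many inequalities, and we have not optimized the constants. The test shows what is attainable and is not proposed for routine use.

The exact limit of $\Delta(A)$ for $N\approx n^a$ remains open. The count $np^k$ suggests a step function of $a$ given by a truncated moment problem, but our two bounds determine the number of usable moments only up to a constant factor.

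## Appendix A. Properties of the random mask

**Lemma A.1.** *With the parameters of Section 2.2, $A$ is covering with probability tending to one.*

*Proof.* Fix $D$. Call a nonempty set $I\subset W^\circ$ with $|I|\le k$ *uncovered* if $I-u\not\subset A$ for all $u\in D$. Each translate $I-u$ meets fewer than $k^2$ others, so at least $m/k^2$ of them are pairwise disjoint. By (3), $I$ is uncovered with probability at most
$$
\exp(-mp^k/k^2)\le\exp(-n^{0.004}).
$$

Call sets $I_1,I_2,\dots$ *separated* if the sets $I_j-V$ are pairwise disjoint. Separated sets are uncovered independently. The probability that some $D$ has $m$ separated uncovered sets is therefore at most
$$
M^m\big(n^k\exp(-n^{0.004})\big)^m\to0.
$$
Outside this event, take for each $D$ a maximal separated family of uncovered sets and put $E_D=\bigcup_j(I_j+V-V)$. Then $|E_D|\le2^dmkM$. By maximality, every uncovered set meets $E_D$. $\square$

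**Lemma A.2.** *Under the assumptions of Theorem 4, with probability tending to one the mask is such that (D1)–(D4) hold on a set of $x$ of standard Gaussian measure at least $1/2$.*

*Proof.* For $v\ne0$ and $u\ne v$ consider the counts
$$
\#\{s:s-v\in A,\ s\in A\},\qquad\#\{s:s-v\in A,\ s\notin A\},\qquad\#\{s:s-v,\,s-u\in A,\ s\notin A\}.
$$
Their means are $np^2$, $npq$ and at most $np^2q$. Each is a sum of indicators that splits into at most seven classes, with independent indicators in each class. By Chernoff's bound, with probability tending to one, $N\sim np$ and every count is at most twice its mean plus $\log^2n$. If $p\ge n^{-\kappa_1}$, the first two counts are moreover $1+o(1)$ times their means, uniformly in $v$. Fix such a mask and extend $x$ by zero.

*(D1).* The first two assertions hold with probability tending to one, by Gaussian tail bounds. At each frequency $\mathbb E|\hat x|^4\le3N^2$. With probability at least $3/4-o(1)$, the average of $|\hat w|^4$ is therefore at most $48$. Hölder's inequality then gives $\langle b,w\rangle=\operatorname{avg}|\hat w|\ge48^{-1/2}>1/7$.

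The remaining properties hold with probability tending to one, as we now show.

*(D3).* The quantities $\|x\|^2r_{vu}$ and $\|x\|^2\langle w_v,w_u\rangle$ are centred quadratic forms in $x$. Their variances are at most twice the corresponding counts. By (G1) and a union bound,
$$
|r_{vu}|,\ |\langle w_v,w_u\rangle|\le(\log n)^4\max\{n^{-1/2},(np)^{-1}\}\le n^{-\gamma}. \tag{22}
$$

*(D2) and (D4) when $p<n^{-\kappa_1}$.* We have $\sum_u\|b_u1_A\|^2=N$, and $\|x\|_\infty\le\log n$ with probability tending to one. By (22) and the bound on the first count, both $1-q_v$ and the sum in (D4) are at most $(\log n)^9\max\{p,(np)^{-1}\}$. This is $o(\sqrt{\bar p})$, which proves both properties.

*(D2) and (D4) when $p\ge n^{-\kappa_1}$.* Chi-square concentration gives $q_v\sim q$ and $1-q_v\sim p$ uniformly in $v$, and hence (D2).

For (D4) put $H_v(x)=\|x\|^2(\sum_{u\ne v}r_{vu}^4)^{1/4}$. By (G1), $\mathbb EH_v\le Cn^{3/4}p\sqrt q$. The numbers $\|x\|^2r_{vu}$ are cross-correlations of $x$ and $x'=x(\cdot-v)1_{A^c}$. Since the $\ell^4$ norm is at most the $\ell^2$ norm,
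$$
\|\nabla H_v\|\le\|\hat x\|_\infty+\|\widehat{x'}\|_\infty.
$$
For $r=\log n$, the right side has $L^r$ norm at most $C\sqrt{n\log n}$. Thus (G3) gives $\|H_v-\mathbb EH_v\|_r\le C\sqrt n\log n$. By Markov's inequality, $H_v\le Cn^{3/4}p\sqrt q$ for all $v\ne0$ simultaneously, with probability tending to one.

It follows that $(\sum_ur_{vu}^4)^{1/2}\le Cq/\sqrt n$. Since $\sum_u\|b_u1_A\|^4\le N$, the Cauchy–Schwarz inequality gives (D4). $\square$

## References

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1148–1185.

Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.A., Viola, E., 2010a. Bounded independence fools halfspaces. *SIAM J. Comput.* 39, 3441–3462.

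Diakonikolas, I., Kane, D.M., Nelson, J., 2010b. Bounded independence fools degree-2 threshold functions. *Proc. 51st IEEE FOCS*.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE FOCS*.

Fortin, M.-J., Payette, S., 2002. How to test the significance of the relation between spatially autocorrelated data at the landscape scale: a case study using fire and forest maps. *Écoscience* 9, 213–218.

Harris, K.D., 2020. A shift test for independence in generic time series. arXiv:2012.06862.

Janson, S., 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Lotwick, H.W., Silverman, B.W., 1982. Methods for analysing spatial processes of several types of points. *J. R. Stat. Soc. B* 44, 406–413.

Mrkvička, T., Dvořák, J., González, J.A., Mateu, J., 2021. Revisiting the random shift approach for testing in spatial statistics. *Spat. Stat.* 42, 100430. arXiv:1911.00240.

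Müller, U.K., Watson, M.W., 2022. Spatial correlation robust inference. *Econometrica* 90, 2901–2935.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 167–241.

Preinerstorfer, D., Pötscher, B.M., 2016. On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Viladomat, J., Mazumder, R., McInturff, A., McCauley, D.J., Hastie, T., 2014. Assessing the significance of global and local correlations under spatial autocorrelation: a nonparametric approach. *Biometrics* 70, 409–418.

Wi, K., Kim, H., Mrkvička, T., Mateu, J., Park, J., 2026. Robust nonparametric testing approaches for spatial regression. arXiv:2604.27569.

Yao, S., Zhou, Y., 2026. A spectral boundary for independence learnability. arXiv:2610.38999.

Yuan, A.E., Shou, W., 2024. A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biol.* 22, e3002758.
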